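\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\diag}{diag}

\title{Contractions with Separated Eigenvalues\\ and Hadamard's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a contractive matrix with distinct eigenvalues in the open unit disk. Bickel, Gorkin, Greenbaum, Ransford, Schwenninger and Wegert used Earl's interpolation theorem to bound $\|f(A)\|$ in terms of the values of $f$ on the spectrum and the separation constant of the eigenvalues. We give a short proof of their theorem by comparing two determinants. It uses neither interpolation theory nor von Neumann's inequality. It also bounds the condition number of the normalized eigenvector matrix, and in dimension at least two it gives a strictly smaller constant.
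\end{abstract}

\section{Introduction}

\subsection{Motivation}

If $A$ is a contraction, then von Neumann's inequality controls $\|p(A)\|$ by the size of the polynomial $p$ on the whole unit disk $\mathbb{D}$. Crouzeix's conjecture, recently proved by Lorist and Schwenninger and independently by Jin (see \cite{LS}), replaces the disk by the numerical range at the cost of a factor $2$. To go further and use only the spectrum $\sigma(A)$, one needs a hypothesis that keeps the eigenvalues apart.

Suppose that $A$ is an $n\times n$ matrix with $\|A\|\le1$ and distinct eigenvalues $z_1,\dots,z_n\in\mathbb{D}$. Here $\|\cdot\|$ is the Euclidean norm or the induced operator norm. The \emph{pseudohyperbolic distance} and the \emph{separation constant} are
\[
\rho(z,w):=\left|\frac{z-w}{1-\overline{w}z}\right|,
\qquad
\delta_A:=\min_j\prod_{k\ne j}\rho(z_j,z_k),
\]
with $\delta_A=1$ if $n=1$. The main theorem of Bickel, Gorkin, Greenbaum, Ransford, Schwenninger and Wegert \cite[Theorem~2.2]{BGGRSW} says that every $f$ in $H^\infty$, the algebra of bounded holomorphic functions on $\mathbb{D}$, satisfies
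\begin{equation}\label{eqn:main}
\|f(A)\|\le M(\delta_A)\max_{z\in\sigma(A)}|f(z)|,
\qquad
M(\delta):=\Bigl(1/\delta+\sqrt{1/\delta^2-1}\Bigr)^2.
\end{equation}
Since $M(\delta)\to1$ as $\delta\to1$, this is stronger than Crouzeix's inequality when the eigenvalues are far apart.

The proof in \cite{BGGRSW} replaces $f$ by a function with the same values on $\sigma(A)$ and with norm at most the right-hand side of \eqref{eqn:main}, and then applies von Neumann's inequality. The difficulty lies in the existence of this function, which is Earl's quantitative form \cite{Earl} of Carleson's interpolation theorem. Earl's interpolant is a multiple of a Blaschke product whose zeros must be placed near the $z_j$ so as to solve a coupled system of nonlinear equations; see also \cite[Chapter~VII]{Garnett}.

Other approaches to Carleson's theorem lead to constants of the form
\begin{equation}\label{eqn:log}
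\frac{c}{\delta}\,(1-2\log\delta).
\end{equation}
The value $c=2e$ can be obtained from Jones's interpolation formula \cite{NOS} or from the Carleson embedding theorem \cite{PTW}, and Wulan and Xu \cite{WX} recently reached $c=e$. These constants do not tend to $1$ as $\delta\to1$, so they do not give \eqref{eqn:main}.

Nevertheless, \cite{WX} is the earlier work closest to ours. Wulan and Xu expand the characteristic polynomial of a Gram matrix of Szeg\H{o} kernels in principal minors and evaluate the minors by Cauchy's formula. They recognize the result as the partition function of a repulsive lattice gas, and apply the Dobrushin--Scott--Sokal zero-free criterion \cite{ScSo}. We also study the characteristic polynomial of a Gram matrix, but need none of these steps.

\subsection{Main Results}

Let $A$ be as above. Write $A=X\Lambda X^{-1}$, where $\Lambda=\diag(z_1,\dots,z_n)$ and the columns of $X$ are unit vectors. We call such an $X$ a \emph{normalized eigenvector matrix}, and denote its condition number by $\kappa(X):=\|X\|\,\|X^{-1}\|$. Theorem~\ref{thm:condition} states that
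\[
\kappa(X)\le K(\delta_A),\qquad\text{where}\quad
K(\delta):=\inf_{s>0}\Bigl(1+\frac1s\Bigr)\delta^{-2s-1}.
\]
The idea is that the Blaschke factor with zero $z_j$, evaluated at $A$, is a contraction that annihilates the $j$th eigenvector and rescales the others. This gives an inequality between two positive matrices, and we take determinants. The only existence argument in the proof is the intermediate value theorem, used to choose one real number. A single choice of $s$ then shows that $K(\delta)<M(\delta)$ for $0<\delta<1$, and \eqref{eqn:main} follows in full (Theorem~\ref{thm:main}).

That $\kappa(X)$ has some bound depending only on $\delta_A$ is classical; see Shapiro and Shields \cite{ShSh} and Katsnelson \cite{Kats}. Our contribution is the direct proof, together with the observation that it recovers and improves Earl's constant.

Section~\ref{sec:shift} is not needed for \eqref{eqn:main}. There we apply Theorem~\ref{thm:condition} to compressions of the shift, sharpen the condition number estimate of \cite[Theorem~2.6]{BGGRSW}, and deduce Earl's bound with the help of Sarason's theorem. We do not claim that $K$ is optimal.

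\begin{question}\label{q:best}
Given $0<\delta<1$, what is the supremum of $\kappa(X)$ over all $n$ and all $A$ and $X$ as above with $\delta_A=\delta$?
\end{question}

By Example~\ref{ex:two} and Theorem~\ref{thm:condition}, the answer lies between $\sqrt{M(\delta)}$ and $K(\delta)$.

\section{Pointwise Bounds via Condition Numbers}\label{sec:proof}

For Hermitian matrices, $P\le Q$ means that $Q-P$ is positive semidefinite. We use the following textbook facts \cite{HJ}, in which $U$ and $V$ are square matrices, $P$ is positive definite, and $g$ is a vector:
\begin{enumerate}
\item[(a)] $\det(\lambda I+UV)=\det(\lambda I+VU)$ and $\det(P+gg^*)=(1+g^*P^{-1}g)\det P$;
\item[(b)] if $P\le Q$, then $\det P\le\det Q$;
\item[(c)] $\det P\le\prod_kP_{kk}$ (Hadamard's inequality).
\end{enumerate}
Set $b_j(z):=(z-z_j)/(1-\overline{z}_jz)$. If $\|A\|\le1$ and $|z_j|<1$, then $I-\overline{z}_jA$ is invertible, and $b_j(A)$ is a contraction because every vector $u$ satisfies
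\[
\|(I-\overline{z}_jA)u\|^2-\|(A-z_jI)u\|^2=(1-|z_j|^2)\bigl(\|u\|^2-\|Au\|^2\bigr)\ge0.
\]

\subsection{Bounds via Hadamard's Inequality}

\begin{theorem}\label{thm:condition}
Let $A$ be an $n\times n$ matrix with $\|A\|\le1$ and distinct eigenvalues $z_1,\dots,z_n\in\mathbb{D}$, and let $X$ be a normalized eigenvector matrix of $A$. Then
\[
\kappa(X)\le K(\delta_A).
\]
\end{theorem}

For comparison, the bound obtained for this matrix in \cite[Section~2.1]{BGGRSW} is $n/\delta_A$. We first estimate $\|X\|$ alone.

\begin{lemma}\label{lem:norm}
Under the hypotheses of Theorem~\ref{thm:condition},
\[
\|X\|^2\le\Bigl(1+\frac1s\Bigr)\delta_A^{-2s}\quad\text{for all } s>0.
\]
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_n$ be the columns of $X$ and let $G:=X^*X$, so that $G_{kk}=1$ and $\|G\|=\|X\|^2$. For $\lambda>\|G\|$, the matrices
\[
P:=\lambda I-G\qquad\text{and}\qquad H:=P^{-1}G
\]
are positive definite. The trace of $H$ tends to $\infty$ as $\lambda\downarrow\|G\|$ and to $0$ as $\lambda\to\infty$, and hence so does its largest diagonal entry. By continuity, we can fix $\lambda>\|G\|$ and an index $j$ such that
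\[
H_{jj}=\max_kH_{kk}=s.
\]

The contraction $B:=b_j(A)$ annihilates the unit vector $x_j$, so $B^*B\le I-x_jx_j^*$. Also $BX=XD$, where $D:=\diag(b_j(z_1),\dots,b_j(z_n))$. Thus $D^*GD\le G-gg^*$, where $g:=X^*x_j$ is the $j$th column of $G$. Equivalently,
\begin{equation}\label{eqn:compare}
P+gg^*\le\lambda I-D^*GD.
\end{equation}

We compute the determinant of each side using (a). Since $GP^{-1}G=GH=\lambda H-G$, we have $g^*P^{-1}g=\lambda s-1$, and therefore
\[
\det(P+gg^*)=\lambda s\,\det P.
\]
Let $E:=I-DD^*$, the diagonal matrix with entries $1-\rho(z_j,z_k)^2\ge0$. Then
\[
\det(\lambda I-D^*GD)=\det(\lambda I-GDD^*)=\det(P+GE)=\det(I+HE)\,\det P.
\]
Now \eqref{eqn:compare}, (b) and (c) give
\begin{equation}\label{eqn:hadamard}
\lambda s\le\det(I+HE)=\det(I+E^{1/2}HE^{1/2})\le\prod_{k=1}^n\Bigl(1+s\bigl(1-\rho(z_j,z_k)^2\bigr)\Bigr).
\end{equation}
The factor with $k=j$ equals $1+s$. The product of the others is at most $\delta_A^{-2s}$, because $1+s(1-t)\le e^{s(1-t)}\le t^{-s}$ for $0<t\le1$. Hence $\|X\|^2<\lambda\le(1+1/s)\delta_A^{-2s}$.
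\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:condition}]
Let $y_j^*$ be the $j$th row of $X^{-1}$. The function $\prod_{k\ne j}b_k$ vanishes at every eigenvalue except $z_j$, so
\[
\prod_{k\ne j}b_k(A)=\Bigl(\prod_{k\ne j}b_k(z_j)\Bigr)x_jy_j^*.
\]
The left-hand side is a product of contractions and $\|x_jy_j^*\|=\|y_j\|$, whence
\begin{equation}\label{eqn:rows}
\|y_j\|\le1/\delta_A.
\end{equation}
Since $A^*y_j=\overline{z}_jy_j$, the matrix $Y$ with columns $y_j/\|y_j\|$ is a normalized eigenvector matrix of the contraction $A^*$, and $\delta_{A^*}=\delta_A$. Moreover $(X^{-1})^*=Y\diag(\|y_1\|,\dots,\|y_n\|)$. Applying Lemma~\ref{lem:norm} to both $X$ and $Y$, we obtain, for every $s>0$,
\[
\kappa(X)\le\frac{\|X\|\,\|Y\|}{\delta_A}\le\Bigl(1+\frac1s\Bigr)\delta_A^{-2s-1}.\qedhere
\]
\end{proof}

\begin{remark}
For Gram matrices of normalized Szeg\H{o} kernels, the bound in Lemma~\ref{lem:norm} can also be deduced from \cite[Lemma~3.1]{WX} by taking all the parameters $r_i$ there equal to $s/(1+s)$. The product in \eqref{eqn:hadamard} is then the one that appears in the Dobrushin--Scott--Sokal criterion. The estimate \eqref{eqn:rows} occurs in \cite[Section~2.1]{BGGRSW}, and estimating a system together with its biorthogonal system is a standard device; compare \cite[Section~3]{PTW}.
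\end{remark}

\subsection{Comparison with Earl's Constant}

The next result contains \eqref{eqn:main}.

\begin{theorem}\label{thm:main}
Let $A$ be an $n\times n$ matrix with $\|A\|\le1$ and distinct eigenvalues in $\mathbb{D}$. Then, for every $f\in H^\infty$,
\[
\|f(A)\|\le K(\delta_A)\max_{z\in\sigma(A)}|f(z)|.
\]
Moreover, $K(1)=M(1)=1$ and $K(\delta)<M(\delta)$ for $0<\delta<1$.
\end{theorem}

\begin{proof}
The first assertion follows from $f(A)=Xf(\Lambda)X^{-1}$ and Theorem~\ref{thm:condition}, and the values at $\delta=1$ are clear. For $0<\delta<1$, write $1/\delta=\cosh a$ with $a>0$, so that $M(\delta)=e^{2a}$. Since $\tanh$ is strictly concave on $[0,a]$,
\[
\log\cosh a=\int_0^a\tanh t\,dt<a\tanh(a/2).
\]
Choose $s$ with $1+1/s=e^a$. Then $2s+1=\coth(a/2)$, and so
\[
K(\delta)\le e^a(\cosh a)^{\coth(a/2)}<e^{2a}=M(\delta).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:choices}
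Two other values of $s$ are useful. Taking $s=5/2$ gives $K(\delta)\le2$ whenever $\delta^6\ge7/10$. This covers the range $\delta\ge2\sqrt2/3$, that is, $\delta^6\ge512/729$, of \cite[Corollary~2.3]{BGGRSW}. For $\delta<1$, taking $s=-1/(2\log\delta)$ gives
\[
K(\delta)\le\frac{e}{\delta}\,(1-2\log\delta),
\]
which is \eqref{eqn:log} with the constant of Wulan and Xu.
\end{remark}

\section{Compressions of the Shift}\label{sec:shift}

Let $\Theta$ be a finite Blaschke product with distinct zeros $z_1,\dots,z_n$, and let $\delta_\Theta$ be their separation constant. The compression $S_\Theta$ of multiplication by $z$ on the Hardy space $H^2$ to $H^2\ominus\Theta H^2$ is a contraction with eigenvalues $z_1,\dots,z_n$. Its matrix $M_\Theta$ in the orthonormal Takenaka--Malmquist basis is upper triangular. Let $\widetilde X$ be the upper triangular eigenvector matrix of $M_\Theta$ with ones on the diagonal. The bound $\kappa(\widetilde X)\le8\delta_\Theta^{-6}(1-2\log\delta_\Theta)$ of \cite[Theorem~2.6]{BGGRSW} improves as follows.

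\begin{corollary}
If $\Theta$ is a finite Blaschke product with distinct zeros, then
\[
\kappa(\widetilde X)\le\frac{K(\delta_\Theta)}{\delta_\Theta}\le\frac{e}{\delta_\Theta^{2}}\,(1-2\log\delta_\Theta).
\]
\end{corollary}

\begin{proof}
Write $\widetilde X=X\diag(d_1,\dots,d_n)$, where $X$ is normalized and $d_j\ge1$ is the length of the $j$th column of $\widetilde X$. The $j$th row of $\widetilde X^{-1}$ is $y_j^*/d_j$, and its $j$th entry is $1$. So $d_j\le\|y_j\|\le1/\delta_\Theta$ by \eqref{eqn:rows}. Thus $\kappa(\widetilde X)\le\kappa(X)/\delta_\Theta$, and we apply Theorem~\ref{thm:condition} and Remark~\ref{rem:choices}.
\end{proof}

The interpolation bound from which \eqref{eqn:main} was originally derived now becomes a consequence. We use Sarason's theorem \cite{Sar}: for each polynomial $p$, there is $F\in p+\Theta H^\infty$ with $\|F\|_\infty=\|p(S_\Theta)\|$.

\begin{corollary}
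Let $(z_j)$ be a finite or infinite sequence in $\mathbb{D}$ with $\delta:=\inf_j\prod_{k\ne j}\rho(z_j,z_k)>0$. For every bounded sequence $(w_j)$, some $F\in H^\infty$ satisfies $F(z_j)=w_j$ for all $j$ and $\|F\|_\infty\le K(\delta)\sup_j|w_j|$.
\end{corollary}

\begin{proof}
Let $\Theta$ have zeros $z_1,\dots,z_n$, and choose a polynomial $p$ with $p(z_j)=w_j$ for $j\le n$. Since $\delta_\Theta\ge\delta$ and $K$ is nonincreasing, Theorem~\ref{thm:main} gives $\|p(S_\Theta)\|\le K(\delta)\sup_j|w_j|$. Sarason's theorem provides a function with this bound that satisfies the first $n$ conditions. If the sequence is infinite, let $n\to\infty$ and use Montel's theorem.
\end{proof}

Finally, degree two gives the lower bound mentioned after Question~\ref{q:best}.

\begin{example}\label{ex:two}
Let $0<\delta<1$ and $\varepsilon:=\sqrt{1-\delta^2}$, and put
\[
A:=\begin{pmatrix}0&\varepsilon\\0&\delta\end{pmatrix},
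\qquad
X:=\begin{pmatrix}1&\varepsilon\\0&\delta\end{pmatrix}.
\]
This $A$ is the matrix $M_\Theta$ for the zeros $0$ and $\delta$. We have $\|A\|=1$ and $\delta_A=\delta$, and $X$ is a normalized eigenvector matrix. The eigenvalues of $X^*X$ are $1\pm\varepsilon$, so
\[
\kappa(X)=\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}=\frac{1+\varepsilon}{\delta}=\sqrt{M(\delta)}.
\]
\end{example}

\end{document}
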